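# DISTRIBUTION-FREE CONSISTENCY AND OPTIMAL RATES OF UNMODIFIED LOCAL POLYNOMIAL KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local polynomial kernel estimate is studied in its original form: weighted least squares with no truncation, ridge term or constraint. Let the degree be at least one and let $K(u)=H(\|u\|)$ be a radially decreasing kernel with finite second moment. It is shown that the $L_2$ error tends to zero in probability for all distributions with bounded $X$ and square integrable $Y$ if and only if $h_n\to0$ and $\liminf nh_n^{-2}H(\rho/h_n)>0$ for some $\rho>0$. An additional logarithmic factor yields almost sure convergence, uniformly in the bandwidth. For kernels with tails of order $\|u\|^{-s}$ and the usual bandwidth, the optimal rate for $p$-smooth regression functions is attained under every design on $[0,1]^d$ if and only if $d+2p<s\le d+2p+2$.

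*Key words and phrases:* Heavy-tailed kernels, leverage, local polynomial kernel estimates, rate of convergence, universal consistency.

## 1. Introduction

### 1.1 *The regression problem*

Consider an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the distribution of an $\mathbb R^d\times\mathbb R$-valued pair $(X,Y)$ with $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X$, called the design, and $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function. An estimate $m_n$ is judged by its $L_2$ error
$$\int|m_n(x)-m(x)|^2\mu(dx),$$
which is the amount by which its mean squared prediction error exceeds the smallest possible one.

### 1.2 *Universal consistency*

Weak and strong universal consistency mean that the $L_2$ error tends to zero, in expectation and almost surely respectively, whenever $\mathbf EY^2<\infty$. The theory began with Stone (1977). Kernel estimates were treated by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). For further results, including almost sure convergence, see Györfi *et al.* (2002) and Hansmann *et al.* (2019).

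### 1.3 *Local polynomial kernel estimates*

Let $\mathcal F_M$ be the space of polynomials on $\mathbb R^d$ of degree at most $M$ in each coordinate. (Everything below also holds for total degree at most $M$.) Given a kernel $K$ and a bandwidth $h>0$, put
$$m_{n,h}(x)=\hat f_x(x),\qquad \hat f_x\in\operatorname*{arg\,min}_{f\in\mathcal F_M}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)|Y_i-f(X_i)|^2.\tag{1.1}$$
If there are several minimizers, any measurable choice is allowed.

The theory of (1.1) rests on regularity of the design. The optimal rates of Stone (1982) and the uniform-in-bandwidth consistency of Dony *et al.* (2006) require a positive design density. Gaïffas (2005) and Bickel and Li (2007) treat particular kinds of degenerate design.

For $M\ge1$ the estimate is unstable where data are sparse, and its variance can be infinite (Seifert and Gasser (1996)). It is therefore usually ridged, shrunk or truncated, see e.g. Cheng *et al.* (1997) and Ching *et al.* (2026). Kernels of unbounded support are known to help for regular designs. Cheng *et al.* (1997) shrink towards an estimate with such a kernel. Hall and Marron (1997) show that with many such kernels the local linear estimate obeys the classical mean squared error formula without shrinkage.

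The closest earlier result for arbitrary designs is due to Kohler (2002). He reports an example of Devroye in which (1.1) has infinite expected $L_2$ error. He then restricts the minimization to polynomials with coefficients bounded by $\beta_n$, where $\beta_n\to\infty$ and $h_n\beta_n^2\to0$. Under a further condition on the bandwidth, this constrained estimate is weakly and strongly consistent whenever $X$ is bounded and $\mathbf EY^2<\infty$. This leaves open whether (1.1) itself can be consistent for every design, and whether it can attain the optimal rate for every design.

### 1.4 *Main results*

We show that both are possible, and that the tail of the kernel decides.

Theorem 2.1 characterizes the kernels and bandwidths for which (1.1) is consistent in probability for every bounded design. Compactly supported kernels fail for all bandwidths. The Gaussian kernel fails for every bandwidth $n^{-\gamma}$. Kernels with polynomial tails succeed. Theorem 2.2 gives almost sure convergence, also for data-dependent bandwidths. Theorem 2.3 determines the tail exponents which give the optimal rate for every design. They form an interval of length two.

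For example, take the ordinary local linear estimate with
$$K(u)=(1+\|u\|^2)^{-(d+5)/2},\qquad h_n=n^{-1/(d+4)}.$$
It is strongly consistent whenever $X$ is bounded and $\mathbf EY^2<\infty$. If moreover $m$ has bounded second derivatives and the conditional variance is bounded, its $L_2$ error is $O_{\mathbf P}(n^{-4/(d+4)})$, whatever the design.

### 1.5 *Main idea in the proof*

Kohler (2002) bounds the coefficients in order to control the Lipschitz constant of the fitted polynomial. We observe that distant observations supply such a control by themselves. A fixed fraction of the sample lies within distance $\rho$ of $x$, and each of these points has weight at least $H(\rho/h)$. Together they act like a penalty of size $nh^{-2}H(\rho/h)$ on the squared Lipschitz constant, measured in units of $h$ on the support of $\mu$.

At the critical bandwidth this penalty is far too weak to control the value of the polynomial, so the estimate cannot be treated as a ridge estimate. Instead we apply the Lipschitz bound to the polynomial which represents evaluation at $x$. This splits the estimate into two parts. The first has positive weights and is dominated by a maximal function. The second is controlled by leverage scores, whose sum over any cube of diameter $h$ is bounded regardless of the design.

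### 1.6 *Notation*

$B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r$, $e_1$ is the first unit vector, and $\mathbf 1$ denotes an indicator. The empirical distribution of $X_1,\dots,X_n$ is $\mu_n$. We put $D=\dim\mathcal F_M$ and $S_A=\operatorname{supp}(\mu)\cap[-A,A]^d$. The letter $c$ denotes positive constants which may change from line to line and never depend on $n$, $h$ or $x$.

Let $p=j+\beta$ with $j\in\mathbb N_0$ and $0<\beta\le1$. A function on $\mathbb R^d$ is $(p,C)$-smooth if its partial derivatives of order $j$ are Hölder continuous with exponent $\beta$ and constant $C$.

### 1.7 *Outline*

Section 2 contains the theorems and Section 3 their proofs. Four standard tools are stated in the Appendix.

## 2. Main results

Throughout, $M\ge1$ and $K(u)=H(\|u\|)$, where $H:[0,\infty)\to[0,1]$ is nonincreasing and $H(1)>0$. The normalizations $H\le1$ and $H(1)>0$ only amount to rescaling $K$ and $h$. The first two theorems use the customary condition
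$$\int\|u\|^2K(u)\,du<\infty.\tag{2.1}$$

**THEOREM 2.1.** *Assume* (2.1). *For any sequence $h_n>0$ the following statements are equivalent.*

(i) *$h_n\to0$, and there is $\rho>0$ such that*
$$\liminf_{n\to\infty}\frac{n}{h_n^2}\,H\Big(\frac{\rho}{h_n}\Big)>0.\tag{2.2}$$

(ii) *For every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$ and every $A>0$,*
$$\int_{[-A,A]^d}|m_{n,h_n}(x)-m(x)|^2\mu(dx)\to0\quad\text{in probability}.$$

(iii) *For every distribution of $(X,Y)$ with $X$ bounded and $\mathbf EY^2<\infty$, the $L_2$ error of $m_{n,h_n}$ tends to zero in probability.*

**THEOREM 2.2.** *Assume* (2.1). *Let $\rho,b_0>0$ and $\bar h_n\to0$, and put*
$$\mathcal H_n=\Big\{0<h\le\bar h_n:\ \frac n{h^2}H\Big(\frac\rho h\Big)\ge b_0\log n\Big\}.$$
*Then for every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$ and every $A>0$,*
$$\sup_{h\in\mathcal H_n}\int_{[-A,A]^d}|m_{n,h}(x)-m(x)|^2\mu(dx)\to0\quad a.s.$$

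For $C,\sigma>0$, let $\mathcal D(p,C,\sigma)$ be the class of all distributions with $X\in[0,1]^d$, $\mathbf{Var}\{Y\mid X\}\le\sigma^2$ and $(p,C)$-smooth $m$. The design is otherwise arbitrary. By Stone (1982), the minimax rate over this class is no faster than $n^{-2p/(2p+d)}$.

**THEOREM 2.3.** *Let $1\le p\le M+1$ and $h_n=n^{-1/(2p+d)}$. Assume that for some $s>d$ and $b_1,b_2>0$*
$$b_1(1+t)^{-s}\le H(t)\le b_2(1+t)^{-s}\qquad(t\ge0).\tag{2.3}$$
*Then*
$$\int|m_{n,h_n}(x)-m(x)|^2\mu(dx)=O_{\mathbf P}\big(n^{-2p/(2p+d)}\big)$$
*holds for every distribution in $\mathcal D(p,C,\sigma)$ if and only if*
$$d+2p<s\le d+2p+2.\tag{2.4}$$
*If $d+2p<s<d+2p+2$, then for each such distribution there are events $\Omega_n$, whose complements have exponentially small probability, with*
$$\limsup_{n\to\infty}n^{2p/(2p+d)}\,\mathbf E\Big\{\mathbf 1_{\Omega_n}\int|m_{n,h_n}-m|^2d\mu\Big\}\le c\,(\sigma^2+C^2).\tag{2.5}$$
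*Here $c$ depends only on $d,M,p$ and $H$, and not on the design.*

*Remark 1.* Let $h_n\to0$. Condition (2.2) never holds for a compactly supported kernel. For the Gaussian kernel it means $\liminf h_n^2\log n>0$. Under (2.3) with $s>d+2$ it means $\liminf nh_n^{s-2}>0$. The condition does not involve the degree $M$.

*Remark 2.* Convergence in expectation is impossible in Theorem 2.1. Indeed, (i) forces $H>0$ everywhere. Let $\mathbf P\{X=2^{-k}e_1\}$ be proportional to $(k+1)^{-2}$ for $k\ge0$, let $Y$ be an independent random sign, and fix $n>M$. With probability of order $k^{-2n}$, the set of observed design points is $\{2^{-k}e_1,\dots,2^{-k-M}e_1\}$. The weights of the estimate reproduce linear functions, so on this event their squares sum to at least $4^k/n$ at $x=e_1$. Hence the expected $L_2$ error is infinite. Our proof does give convergence in expectation outside an event of exponentially small probability.

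*Remark 3.* The restriction to bounded sets is also unavoidable. Let $d=M=1$ and $H>0$, let $X$ be Cauchy, and let $Y=\arctan X$. The fitted slope is an average of slopes of chords between data points, so it is bounded away from zero uniformly in $x$. Thus $m_{n,h}$ grows linearly and its $L_2$ error is infinite for $n\ge2$. On the other hand, one may first apply $\arctan$ to each coordinate of the covariates. Then (1.1), with any choice of $h\in\mathcal H_n$, is strongly universally consistent by Theorem 2.2.

*Remark 4.* We do not know whether the factor $\log n$ is needed in Theorem 2.2. In Theorem 2.3, the sample size from which the bound takes effect depends on the distribution.

## 3. Proofs

Fix $n$, $h$ and $x$, and write
$$t_i=\frac{\|x-X_i\|}{h},\qquad K_i=H(t_i),\qquad |f|_x^2=\sum_{i=1}^nK_if(X_i)^2,$$
$$\Lambda=\Lambda(x)=\sup\{f(x)^2:\ f\in\mathcal F_M,\ |f|_x\le1\}\in(0,\infty].$$
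Suppose $\Lambda<\infty$. Then there is $q\in\mathcal F_M$ with $f(x)=\sum_iK_iq(X_i)f(X_i)$ for all $f\in\mathcal F_M$, and $q(x)=|q|_x^2=\Lambda$. Put $w_i=K_iq(X_i)$. By the normal equations, whichever minimizer is chosen,
$$m_{n,h}(x)=\sum_iw_iY_i,\qquad\text{and}\qquad\sum_iw_if(X_i)=f(x)\quad(f\in\mathcal F_M).\tag{3.1}$$
For any index set $J$ and real numbers $y_i$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i\in J}w_iy_i\Big|^2\le\Lambda\sum_{i\in J}K_iy_i^2.\tag{3.2}$$

**LEMMA 3.1.** *Given $\mu$, $A$ and $\rho$, there are $a>0$ and events $\Omega_n$, determined by $X_1,\dots,X_n$, with $\mathbf P(\Omega_n^c)\le a^{-1}e^{-an}$ and the following property. On $\Omega_n$, for all $x\in S_A$ and all $h$ with*
$$\lambda:=a\,nh^{-2}H(\rho/h)>0,$$
*we have $\Lambda<\infty$ and*
$$|q(X_i)-\Lambda|\le\Lambda/2\qquad\text{for all }i\in I:=\{i:\ t_i^2\le\lambda\Lambda\}.$$

PROOF. Cover $S_A$ by finitely many open balls of radius $\rho/4$ with centers in $S_A$. Let $U$ range over the concentric open balls of radius $\rho/2$. For each $x\in S_A$, one of them satisfies $B(x,\rho/4)\subseteq U\subseteq B(x,\rho)$.

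A polynomial which vanishes $\mu$-almost everywhere on $U$ vanishes on $U\cap\operatorname{supp}(\mu)$. So $(\int_Uf^2d\mu)^{1/2}$ is a norm on the finite-dimensional space of restrictions of $\mathcal F_M$ to this set. Up to a constant, it dominates both the supremum norm and the Lipschitz seminorm on this set.

Let $\Omega_n$ be the event that all $X_i$ lie in $\operatorname{supp}(\mu)$ and that $\int_Uf^2d\mu_n\ge\frac12\int_Uf^2d\mu$ for all $U$ and all $f\in\mathcal F_M$. Hoeffding's inequality, applied to the entries of the Gram matrices in orthonormal bases, shows that $\mathbf P(\Omega_n^c)$ is exponentially small.

Observations in $B(x,\rho)$ have $K_i\ge H(\rho/h)$. Hence there is $a_0>0$ such that on $\Omega_n$
$$a_0\,nH(\rho/h)\max\Big\{f(x)^2,\frac{|f(X_i)-f(x)|^2}{\|X_i-x\|^2}\Big\}\le|f|_x^2,$$
where the second term is included whenever $0<\|X_i-x\|\le\rho/4$. In particular $\Lambda\le1/(a_0nH(\rho/h))$.

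Choose $a\le a_0\min\{1/4,\rho^2/16\}$, small enough for the probability bound. For $i\in I$ we have $\|X_i-x\|^2\le h^2\lambda\Lambda\le a/a_0\le\rho^2/16$. Taking $f=q$ gives
$$|q(X_i)-\Lambda|^2\le\frac{h^2\lambda\Lambda\cdot\Lambda}{a_0nH(\rho/h)}\le\frac{\Lambda^2}4.\qquad\Box$$

For real numbers $y_1,\dots,y_n$, let $y^*(x)$ be the largest of the averages of $|y_i|$ over the nonempty sets $\{i:X_i\in B(x,r)\}$, $r>0$. For $\ell\ge1$ put
$$\Lambda_\ell=\min\{\Lambda,1/\ell\},\qquad G(t)=(1+t^2)H(t).$$
Since $H$ is monotone, (2.1) implies $t^{d+2}H(t)\to0$ as $t\to\infty$.

**LEMMA 3.2.** *Assume* (2.1). *In the situation of Lemma* 3.1 *the following hold, with $c$ depending only on $H$.*

a) *$\Lambda\sum_{i\in I}K_i\le4$ and $\sum_{i\in I}|w_iy_i|\le6y^*(x)$. For $i\notin I$, $K_i\le c/(\lambda\Lambda)$.*

b) *$\sum_iw_i^2\le(36+c/\lambda)\Lambda_1$.*

c) *If $\lambda\ge b\ell$ with $0<b\le1$, then*
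$$\Big|\sum_iw_iy_i\Big|^2\le72\cdot\mathbf 1_{\{\ell\Lambda>1\}}\,y^*(x)^2+\frac2b\,\Lambda_\ell\sum_iG(t_i)y_i^2.$$

PROOF. a) The first claim follows from $\Lambda=|q|_x^2\ge(\Lambda/2)^2\sum_IK_i$. The number $K_i\mathbf 1_{\{i\in I\}}$ is a nonincreasing function of $t_i$, hence a nonnegative combination of indicators of balls centered at $x$. Therefore
$$\sum_I|w_iy_i|\le\tfrac32\Lambda\sum_IK_i|y_i|\le\tfrac32\Lambda\,y^*(x)\sum_IK_i\le6y^*(x).$$
The last claim follows from $H(t)\le c/t^2$.

b) Since $K_i\le1$, we have $\sum_iw_i^2\le\Lambda$. By a), also $\sum_iw_i^2\le36+\Lambda\max_{i\notin I}K_i\le36+c/\lambda$.

c) If $\ell\Lambda\le1$, use (3.2). Otherwise apply a) to the sum over $I$ and (3.2) to the remaining sum. For $i\notin I$ we have $\Lambda<t_i^2/\lambda\le t_i^2\Lambda_\ell/b$. $\Box$

Part a) of the next lemma is the exchangeability argument for leverage scores known from linear regression, see Forster and Warmuth (2002) and Mourtada *et al.* (2021).

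**LEMMA 3.3.** *Let $Q$ range over the half-open axis-parallel cubes of diameter $h$. There is $c$, depending only on $d$, $M$ and $H$, such that:*

a) *$\mathbf E\{\int_Q\Lambda_1\,d\mu\mid X_i,Y_i\}\le c/n$ for all $n$, $i$, $h$ and $Q$.*

b) *Almost surely, for all large $n$, $\int_Q\Lambda_{\log n}\,d\mu\le c/n$ for all $h$ and $Q$.*

PROOF. If $x$ and $X_j$ lie in $Q$, then $K_j\ge H(1)$. Up to a factor $1/H(1)$ we may therefore replace $\Lambda$ on $Q$ by
$$\Lambda^Q(x)=\sup\Big\{f(x)^2:\ f\in\mathcal F_M,\ \sum_{j:X_j\in Q}f(X_j)^2\le1\Big\}.$$

a) Omit $X_i$ from the sum, which can only increase $\Lambda^Q$. Consider the $n$ points $X$ and $X_j$, $j\ne i$, where $X$ is independent of the sample. Evaluating the functions $f\mathbf 1_Q$, $f\in\mathcal F_M$, at these points gives a subspace of $\mathbb R^n$. The orthogonal projection onto it has trace at most $D$. Its diagonal element belonging to $X$ is
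$$\mathbf 1_Q(X)\frac{\Lambda^Q(X)}{1+\Lambda^Q(X)}\ge\frac12\mathbf 1_Q(X)\min\{\Lambda^Q(X),1\},$$
with $\infty/\infty=1$. By exchangeability this element has expectation at most $D/n$.

b) Let $v$ be the vector of monomials in $\mathcal F_M$ and $\Gamma=\sum_{X_j\in Q}v(X_j)v(X_j)^T$. As $\eta\downarrow0$, the polynomials $P_\eta=v^T(\Gamma+\eta\,\mathrm{Id})^{-1}v\in\mathcal F_{2M}$ increase to $\Lambda^Q$. They satisfy $\sum_{X_j\in Q}P_\eta(X_j)\le D$.

The sets $Q\cap\{P>u\}$, with $Q$ any such cube, $P\in\mathcal F_{2M}$ and $u\in\mathbb R$, form a class of finite VC dimension. Apply Lemma A.3 to it and integrate over $0<u<1/\log n$. Almost surely, for all large $n$ and all $Q$ and $\eta$,
$$\int_Q\min\{P_\eta,1/\log n\}\,d\mu\le2\int_QP_\eta\,d\mu_n+\frac cn\le\frac{2D+c}n.$$
Let $\eta\downarrow0$. $\Box$

For a measurable function $\varphi\ge0$ on $[0,\infty)$ put
$$[\varphi]=\sum_{j\ge0}(1+j)^{d-1}\sup_{j\le t<j+1}\varphi(t).$$
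Condition (2.1) gives $[G]<\infty$. In a grid of cubes of diameter $h$, at most $c(1+j)^{d-1}$ cubes meet $\{x:j\le t_i<j+1\}$. Summing Lemma 3.3 over the grid yields, for $h\le1\le A$,
$$\int_{S_A}\Lambda_\ell\,d\mu\le\frac{cA^d}{nh^d},\qquad\int\Lambda_\ell\,\varphi(t_i)\,d\mu\le\frac{c[\varphi]}n.\tag{3.3}$$
For $\ell=1$ these bounds hold in conditional expectation given $(X_i,Y_i)$. For $\ell=\log n$ they hold almost surely for all large $n$, simultaneously in $h$, $i$ and $\varphi$.

It remains to control the maximal function under a second moment only. We use Etemadi's device of truncating and comparing along a geometric subsequence; for its use in regression see Hansmann *et al.* (2019).

**LEMMA 3.4.** *Let $Z$ be a square integrable function of $(X,Y)$, and let $Z_i$ be the same function of $(X_i,Y_i)$. Let $Z_n^*$ be the maximal function $y^*$ of $Z_1,\dots,Z_n$. Then, with $c$ depending only on $d$,*
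$$\mathbf E\int(Z_n^*)^2d\mu\le c\,\mathbf EZ^2\qquad\text{and}\qquad\limsup_{n\to\infty}\int(Z_n^*)^2d\mu\le c\,\mathbf EZ^2\quad a.s.$$

PROOF. Let $N$ be a power of two with $N\le n\le2N$. Call a ball $B$ *full* if it contains at least $N\mu(B)/4$ of the points $X_1,\dots,X_N$.

*First step: full balls.* Let $Z'$ be the maximal function restricted to full balls. A full ball on which the average exceeds $u$ satisfies
$$\mu(B)\le\frac4{uN}\sum_{i\le n}|Z_i|\mathbf 1_B(X_i).$$
Lemma A.1, applied to bounded parts of $\{Z'>u\}$, gives $\mu\{Z'>u\}\le c(uN)^{-1}\sum_{i\le n}|Z_i|$. Apply this at level $u/2$ to the numbers $Z_i\mathbf 1_{\{|Z_i|>u/2\}}$, and integrate against $2u\,du$. The result is
$$\int(Z')^2d\mu\le\frac cN\sum_{i\le2N}Z_i^2.$$

*Second step: the other balls.* Let $j$ run through $1$ and the powers of two below $N$. Let $B_j^+(x)$ be the union of all closed balls centered at $x$ of measure at most $2j/N$. Then, using Lemma A.2,
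$$\mu(B_j^+(x))\le2j/N,\qquad\mu\{x:z\in B_j^+(x)\}\le cj/N\quad(z\in\mathbb R^d).\tag{3.4}$$
For $j\ge2$, let $B_j^-(x)$ be the smallest closed ball centered at $x$ of measure at least $j/N$. Let $\chi_j(x)$ indicate the event that $B_j^-(x)\subseteq B_j^+(x)$ and that $B_j^-(x)$ contains fewer than $j/2$ of $X_1,\dots,X_N$. Put $\chi_1=1$ and
$$\xi_j(x)=\chi_j(x)\sum_{i\le2N}Z_i^2\mathbf 1_{B_j^+(x)}(X_i),\qquad V_N=\sum_j\int\xi_j\,d\mu.$$

Let $B$ be centered at $x$ and not full. If $\mu(B)\le2/N$, take $j=1$. Otherwise take $j\ge2$ with $j/N<\mu(B)\le2j/N$. In both cases $B\subseteq B_j^+(x)$ and $\chi_j(x)=1$, so the squared average over $B$ is at most $\xi_j(x)$. Consequently
$$\max_{N\le n\le2N}\int(Z_n^*)^2d\mu\le\frac cN\sum_{i\le2N}Z_i^2+V_N.\tag{3.5}$$

*Third step: mean and variance of $V_N$.* Let $\nu$ be the number of $i\le2N$ with $X_i\in B_j^+(x)$. Given any single observation, $\chi_j(x)=1$ has probability at most $ce^{-j/c}$ by Chernoff's bound, and the fourth moment of $\nu+4j$ is at most $cj^4$. Hence, with a new $c$,
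$$\mathbf E\{\chi_j(x)(\nu+4j)^2\mid X_i,Y_i\}\le ce^{-j/c}.\tag{3.6}$$
Together with (3.4) this gives $\mathbf E\int\xi_j\,d\mu\le cje^{-j/c}\mathbf EZ^2$. So $\mathbf EV_N\le c\,\mathbf EZ^2$, which proves the first assertion.

Let $\xi_j^{(l)}$ arise from $\xi_j$ by replacing observation $l$ with an independent copy $(X_l',Y_l')$. The two functions agree at $x$ unless $X_l$ or $X_l'$ lies in $B_j^+(x)$. By (3.4), such $x$ have measure at most $cj/N$. Lemma A.4, the Cauchy–Schwarz inequality and the symmetry between the two copies give
$$\mathbf{Var}\int\xi_j\,d\mu\le\frac{cj}N\int\sum_{l\le2N}\mathbf E\big(\xi_j-\xi_j^{(l)}\big)^2d\mu\le\frac{cj}N\int\mathbf E\{\xi_j^2(\nu+4j)\}\,d\mu.$$
Now $\xi_j^2\le\chi_j\nu\sum_iZ_i^4\mathbf 1_{B_j^+(x)}(X_i)$. By (3.6) and (3.4), the right-hand side is at most $cj^2e^{-j/c}\mathbf EZ^4/N$. Adding standard deviations, we obtain $\mathbf{Var}\,V_N\le c\,\mathbf EZ^4/N$.

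*Fourth step: truncation.* Almost surely $\max_{i\le2N}Z_i^2\le N$ for all large $N$. So $V_N$ eventually equals the corresponding variable $\tilde V_N$ for $Z\mathbf 1_{\{Z^2\le N\}}$. Summing over powers of two,
$$\sum_N\mathbf{Var}\,\tilde V_N\le c\sum_NN^{-1}\mathbf E\{Z^4\mathbf 1_{\{Z^2\le N\}}\}\le c\,\mathbf EZ^2.$$
Thus $\tilde V_N-\mathbf E\tilde V_N\to0$ a.s. The second assertion follows from (3.5) and the strong law of large numbers. $\Box$

**PROOF OF THEOREM 2.2 AND OF (i) ⇒ (ii) IN THEOREM 2.1.** We may assume $A\ge1$. We treat both statements together, and for nonnegative random variables $R_{n,h}$ we use the following conventions.

- For Theorem 2.1: $\ell=1$, $h=h_n$ and $\operatorname{Lim}R=\limsup_n\mathbf E\{\mathbf 1_{\Omega_n}R_{n,h_n}\}$.
- For Theorem 2.2: $\ell=\log n$, $h\in\mathcal H_n$ and $\operatorname{Lim}R=\limsup_n\sup_{h\in\mathcal H_n}R_{n,h}$. Bounds are then meant almost surely. By the Borel–Cantelli lemma, $\Omega_n$ holds for all large $n$.

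In both cases there is $b\in(0,1]$ with $\lambda\ge b\ell$ for large $n$. Therefore, uniformly in the admissible $h$,
$$\frac{\ell}{nh^d}\le c\,h^{-d-2}H(\rho/h)\to0.\tag{3.7}$$

Let $\delta>0$. Choose $L$ such that $Y'=Y\mathbf 1_{\{|Y|\le L\}}$ satisfies $\mathbf E(Y-Y')^2\le\delta$. Choose a bounded Lipschitz function $g$ with $\mathbf E(\mathbf E\{Y'\mid X\}-g(X))^2\le\delta$. Put
$$\varepsilon=Y'-\mathbf E\{Y'\mid X\},\qquad Z=Y-g(X)-\varepsilon.$$
Then $\int|g-m|^2d\mu\le\mathbf EZ^2\le4\delta$. By (3.1),
$$m_{n,h}(x)-g(x)=\sum_iw_iZ_i+\sum_iw_i(g(X_i)-g(x))+\sum_iw_i\varepsilon_i=:T_1+T_2+T_3.$$

*First step: the term $T_1$.* Lemma 3.2 c), Lemma 3.4 and (3.3) with $\varphi=G$ give
$$\operatorname{Lim}\int_{S_A}T_1^2\,d\mu\le c\,\mathbf EZ^2+c\operatorname{Lim}\frac1n\sum_iZ_i^2\le c\delta,$$
where $c$ does not depend on $\delta$.

*Second step: the term $T_2$.* We have $|g(X_i)-g(x)|\le c\min\{1,ht_i\}$ and $\mathbf 1_{\{\ell\Lambda>1\}}\le\ell\Lambda_\ell$. Put $\varphi_h(t)=G(t)\min\{1,h^2t^2\}$. By dominated convergence $[\varphi_h]\to0$ as $h\to0$. So Lemma 3.2 c), (3.3) and (3.7) give
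$$\operatorname{Lim}\int_{S_A}T_2^2\,d\mu\le c\operatorname{Lim}\Big(\frac\ell{nh^d}+[\varphi_h]\Big)=0.$$

*Third step: the term $T_3$.* For Theorem 2.1, Lemma 3.2 b) gives $\mathbf E\{T_3^2\mid X_1,\dots,X_n\}\le cL^2\Lambda_1$ on $\Omega_n$. By (3.3) and (3.7), $\operatorname{Lim}\int_{S_A}T_3^2\,d\mu=0$.

For Theorem 2.2, consider the index sets $J=\{i:X_i\in B\setminus B'\}$, where $B$ and $B'$ are balls. There are at most $n^c$ of them. For each $J$ choose an orthonormal basis of $\{(f(X_i))_{i\in J}:f\in\mathcal F_M\}$. Conditionally on the design points, apply Hoeffding's inequality to the inner products of $(\varepsilon_i)_{i\in J}$ with the basis vectors. By the Borel–Cantelli lemma, almost surely for large $n$,
$$\Big|\sum_{i\in J}\varepsilon_if(X_i)\Big|^2\le cL^2\log n\sum_{i\in J}f(X_i)^2\qquad\text{for all such }J\text{ and all }f\in\mathcal F_M.$$

Let $J_0$ be either $\{1,\dots,n\}$ or the complement of $I$, and let $\bar K=\max_{i\in J_0}K_i$. Each set $\{i\in J_0:K_i>u\}$ is of the above form. Hence, by the Cauchy–Schwarz inequality,
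$$\Big|\sum_{i\in J_0}w_i\varepsilon_i\Big|^2=\Big|\int_0^{\bar K}\sum_{i\in J_0:K_i>u}\varepsilon_iq(X_i)\,du\Big|^2\le cL^2\bar K\Lambda\log n.$$
The first choice of $J_0$ gives $T_3^2\le cL^2\Lambda\log n$. The second choice, combined with Lemma 3.2 a), gives $T_3^2\le cL^2(1+\lambda^{-1}\log n)\le cL^2$. Thus $T_3^2\le cL^2\ell\Lambda_\ell$, and again $\operatorname{Lim}\int_{S_A}T_3^2\,d\mu=0$ by (3.3) and (3.7).

Altogether $\operatorname{Lim}\int_{S_A}|m_{n,h}-m|^2d\mu\le c\delta$, with $c$ independent of $\delta$. Let $\delta\to0$ along a sequence, and recall that $\mathbf P(\Omega_n)\to1$. $\Box$

**PROOF OF THEOREM 2.1, CONCLUSION.** Clearly (ii) implies (iii). We show that (iii) fails whenever (i) fails. The designs will lie on the first coordinate axis, which we identify with $\mathbb R$.

*First step: $h_n\to0$ is necessary.* Suppose $h_n\ge\eta>0$ along a subsequence. Let $X$ be uniform on $M+2$ points of $[0,\eta]$, let $x$ be one of them, and let $Y=\mathbf 1_{\{X=x\}}$. Along the subsequence, all $K_i$ lie in $[H(1),1]$. With probability tending to one, each point is observed at least $n/(2M+4)$ times.

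Put $W=\sum_{X_i=x}K_i\le n$. Lagrange interpolation at the other $M+1$ points gives $|f|_x^2\ge(W+cn)f(x)^2$. Hence $m_{n,h_n}(x)=W\Lambda\le1/(1+c)$, whereas $m(x)=1$. So (iii) fails.

*Second step:* (2.2) *is necessary.* Suppose $h_n\to0$ and that the lower limit in (2.2) is zero for every $\rho$. Put $a_k=\delta_k=2^{-k}$ for $k\ge1$. Choose $n_k\uparrow\infty$ with $\sum_k(M+2)/n_k\le1$ such that, writing $n=n_k$ and $h=h_{n_k}$,
$$h\le a_k/4,\qquad\delta_k^{-2M}nh^{-2}H\big(a_k/(4h)\big)\to0\quad(k\to\infty).\tag{3.8}$$

The $k$-th group of atoms consists of the $M+1$ nodes $a_k+j\delta_kh/M$, $0\le j\le M$, and the point $x_k=a_k+h$. Each has mass $1/n_k$. The remaining mass is placed at $1$. All atoms outside group $k$ are at distance at least $a_k/4$ from $x_k$.

At the nodes of group $k$ let $Y=\pm(2^{-k}n_k)^{1/2}$ with equal probabilities. Elsewhere let $Y=0$. Then $m=0$ and $\mathbf EY^2=M+1$.

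Consider the event that, in a sample of size $n_k$, each node of group $k$ occurs exactly once and $x_k$ does not occur. Its probability tends to $e^{-M-2}$. On this event, interpolation at the nodes gives $\Lambda(x_k)\le c\delta_k^{-2M}$. Apply (3.1) at $x_k$ to $f(z)=(z-a_k)/h$, and use (3.2) for the observations outside the group:
$$1\le\delta_k\sum_{\text{nodes}}|w_i|+\Big(c\,\delta_k^{-2M}nh^{-2}H\big(a_k/(4h)\big)\Big)^{1/2}.$$
By (3.8), for large $k$ some node has $|w_i|\ge c/\delta_k$. By the symmetry of $Y_i$, we have $|m_{n,h}(x_k)|\ge|w_iY_i|$ with conditional probability at least $1/2$. The $L_2$ error is then at least $c2^{-k}\delta_k^{-2}=c2^k$. So (iii) fails. $\Box$

**PROOF OF THEOREM 2.3.** Write $h=h_n$, so that $h^{2p}=1/(nh^d)=n^{-2p/(2p+d)}$.

*First step:* (2.4) *is sufficient.* Put $\kappa=s-d-2p\in(0,2]$. Since $p\ge1$, condition (2.1) holds. Apply Lemma 3.1 with $A=\rho=1$. In this step $c$ depends only on $d,M,p,H$, while $c'$ may also depend on $\mu$. By (2.3),
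$$1/\lambda\le c'h^{2-\kappa}\le c'.\tag{3.9}$$

Condition on the design points and work on $\Omega_n$. By Lemma 3.2 b) and (3.3), the integrated variance has expectation at most $c\sigma^2(1+1/\lambda)h^{2p}$.

Let $P_x\in\mathcal F_M$ be the Taylor polynomial of $m$ at $x$ of degree $\lceil p\rceil-1$. By (3.1) the bias is $\sum_iw_iy_i$, where $y_i=m(X_i)-P_x(X_i)$ and $|y_i|\le cC(ht_i)^p\le cC$. Put $\psi(t)=(1+t)^{-d-\kappa}$, so that $t^{2p}H(t)\le c\psi(t)$ and $[\psi]<\infty$.

If $\Lambda\le1$, use (3.2). If $\Lambda>1$, use Lemma 3.2 a) on $I$ and (3.2) on its complement. The squared bias is then at most
$$cC^2\Big(\mathbf 1_{\{\Lambda>1\}}+h^{2p}\Lambda_1\sum_i\psi(t_i)+h^{2p}\sum_i\psi(t_i)\,\Lambda\,\mathbf 1_{\{1<\Lambda<t_i^2/\lambda\}}\Big).$$
Applying (3.3) to the first two terms, we obtain
$$\mathbf E\Big\{\mathbf 1_{\Omega_n}\int|m_{n,h}-m|^2d\mu\Big\}\le c\big(\sigma^2(1+1/\lambda)+C^2(1+R_n)\big)h^{2p},\tag{3.10}$$
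where
$$R_n=n\,\mathbf E\Big\{\mathbf 1_{\Omega_n}\int\psi(t_1)\,\Lambda\,\mathbf 1_{\{1<\Lambda<t_1^2/\lambda\}}\,d\mu\Big\}.$$

Split this integral into the shells $T\le1+t_1<2T$, $T=1,2,4,\dots$. Only shells with $T>\sqrt\lambda/2$ contribute. Since $t_1\le\sqrt d/h$, (3.9) gives $t_1^2/\lambda\le c'T^\kappa$ on the shell. Put $r=T^{\kappa/(s+d)}\in[1,T]$ and distinguish two kinds of points $x$ in the shell.

Suppose $t_i\le r$ for some $i$. If $i\in I$, then $\Lambda\le4/H(r)$ by Lemma 3.2 a). If $i\notin I$, then $\Lambda<r^2/\lambda$. In both cases $\Lambda\mathbf 1_{\{\Lambda>1\}}\le c'r^s\Lambda_1$. By (3.3), these points contribute at most $c'T^{-d-\kappa}r^sT^d$ to $R_n$.

Otherwise $x$ lies in a cube, from a fixed grid of cubes of diameter $rh$, which contains none of $X_2,\dots,X_n$. At most $c(T/r)^d$ cubes $Q$ of this grid meet the shell, and $\mu(Q)(1-\mu(Q))^{n-1}\le1/n$. Conditioning on $X_1$, we see that these points contribute at most $c'T^{-d-\kappa}T^\kappa(T/r)^d$.

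By the choice of $r$,
$$R_n\le c'\sum_{T>\sqrt\lambda/2}T^{-\kappa d/(s+d)},$$
where $T$ runs through powers of two. So $R_n$ is bounded, and (3.10) gives the rate. If $\kappa<2$, then $\lambda\to\infty$ and $R_n\to0$, which proves (2.5).

*Second step: the rate fails if $s>d+2p+2$.* Now $nh^{s-2}\to0$ and $s>d+4$. Let $Y=\pm\sigma$ with equal probabilities, independently of $X$. Put
$$a_k=2^{-k},\qquad U_k=[a_k,5a_k/4]\times[0,a_k/4]^{d-1}\qquad(k\ge1).$$
At stage $k$, first choose $R=R_k\ge k+2$ with $a_k^dR^{s-3-d}\ge k$, and put $\delta=R^{(3-s)/2}$. Then choose $n=n_k$ sufficiently large. Constants $c$ do not depend on $k$.

Call $z\in(Rh\mathbb Z)^d$ a *site* if $z$ and $z+he_1$ lie in $U_k$. For each site put mass $1/n$ on each of $z$, $z+\delta he_1$ and $z+he_1$. The total is at most $c/(nh^d)$, which is at most $2^{-k}$ for large $n_k$. The mass left over after all stages is placed at $e_1$. All mass not belonging to stage $k$ is at distance at least $a_k/4$ from $U_k$.

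Call a site $z$ *inner* if $z+MRhe_1$ is also a site. For large $n_k$ there are at least $c(a_k/(Rh))^d$ inner sites. Fix one, and put $x=z+he_1$. Let $F$ be the event that $x$ is not observed and that each of the points $z+\delta he_1$ and $z+jRhe_1$, $0\le j\le M$, is observed exactly once. Then $\mathbf P(F)\ge e^{-M-3}/2$ for large $n_k$.

On $F$, let $|f|_x\le1$ and put $\tilde f(u)=f(z+uhe_1)$. Then $|\tilde f(0)|\le c$, $|\tilde f(\delta)|\le c$, and $|\tilde f(jR)|\le cR^{s/2}$ for $0\le j\le M$. Interpolation at the points $jR$ gives $|\tilde f''|\le cR^{s/2-2}$ on $[0,1]$. Linear extrapolation from $0$ and $\delta$ then gives $|\tilde f(1)|\le c/\delta+cR^{s/2-2}$. Hence
$$\Lambda(x)\le cR^{s-3}.$$

Now let $f(y)=e_1^T(y-z)/h$. Let $\Delta$ be the sum of $K_if(X_i)^2$ over all observations except those at $z$ and $z+\delta he_1$. Given $F$, each atom of stage $k$ has expected multiplicity at most $2$. So for large $n_k$
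$$\mathbf E\{\Delta\mid F\}\le c\sum_{v\in\mathbb Z^d\setminus\{0\}}(R\|v\|)^{2-s}+nh^{-2}H\big(a_k/(4h)\big)\le cR^{2-s}.$$
Thus, for large $k$, we have $\Lambda\Delta\le c/R\le1/4$ with conditional probability at least $1/2$.

Let $w$ be the weight of the observation at $z+\delta he_1$. By (3.1) and (3.2), $1\le\delta|w|+(\Lambda\Delta)^{1/2}$, so $|w|\ge1/(2\delta)$ in this case. By the symmetry of the responses,
$$\mathbf P\{m_{n,h}(x)^2\ge\sigma^2R^{s-3}/4\}\ge c_0:=e^{-M-3}/8.$$
Therefore, with probability at least $c_0/2$, this bound holds at a fraction at least $c_0/2$ of the inner sites. The $L_2$ error is then at least
$$c\sigma^2\Big(\frac{a_k}{Rh}\Big)^d\frac{R^{s-3}}n\ge c\sigma^2k\,h^{2p}.$$
So it is not $O_{\mathbf P}(h^{2p})$.

*Third step: the rate fails if $d<s\le d+2p$.* Let $\nu$ be the $d$-fold product of the Cantor measure. Generation $j$ of its construction consists of $2^{jd}$ cubes $Q$ of side $3^{-j}$ and mass $2^{-jd}$. No nonzero polynomial vanishes on $\operatorname{supp}(\nu)$, so self-similarity gives
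$$\sup_Qf^2\le c\,2^{jd}\int_Qf^2d\nu\qquad(f\in\mathcal F_M).\tag{3.11}$$

Fix a smooth function $\phi$ supported in $[-1/8,1/8]^d$ and equal to one on $[-1/10,1/10]^d$. For a cube $Q$ of generation $j$ with center $z_Q$, put
$$\phi_Q(x)=3^{-jp}\phi(3^j(x-z_Q)),\qquad Q^\circ=z_Q+3^{-j}[-1/10,1/10]^d.$$
The supports of all the $\phi_Q$ are disjoint from each other and from $\operatorname{supp}(\nu)$.

Let $J_1,J_2,\dots$ be disjoint sets of generations with $|J_k|=k$, and let $g_k$ be the sum of the $\phi_Q$ over the generations in $J_k$. The derivatives of order $\lceil p\rceil-1$ of each $\phi_Q$ have the same Hölder constants as those of $\phi$. Since the supports are disjoint, there is $\gamma>0$ such that $m=\gamma\sum_k\tau_kg_k$ is $(p,C)$-smooth for all signs $\tau_k$. Let $Y=m(X)$.

At stage $k$, take $n=n_k$ large, with $3^jh\le1$ for all $j\in J_k$. Let $\mu^{(k)}$ have Lebesgue density
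$$\eta\,h^{s-d}3^{js}2^{-jd}$$
on each $Q^\circ$ of generation $j\in J_k$, and zero elsewhere. Here $\eta>0$ is a small constant independent of $k$. Since $s>d$, the mass of $\mu^{(k)}$ tends to zero as $n_k\to\infty$, and we make it at most $2^{-k-1}$. Let $\mu=\theta\nu+\sum_k\mu^{(k)}$, where $\theta\ge1/2$ makes the total mass one.

Let $F$ be the event that $\int_Qf^2d\mu_n\ge\frac14\int_Qf^2d\nu$ for all $f\in\mathcal F_M$ and all cubes $Q$ of the generations in $J_k$. Each observation can be generated so that it is drawn from $\nu$ with probability $1/2$. The law of large numbers for these draws shows that $\mathbf P(F)\ge3/4$ for large $n_k$, whatever the other stages are.

Let $x\in Q^\circ$, with $Q$ of generation $j\in J_k$. Observations in $Q$ have $K_i\ge c(3^jh)^s$. By (3.11), on $F$,
$$\Lambda(x)\le\frac{c\,2^{jd}}{n(3^jh)^s}.$$
Separating $Q^\circ$ from the other cubes of stage $k$, we get, with $c_k$ independent of $n_k$,
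$$\mathbf E\sum_iK_ig_k(X_i)^2\le c\eta\,n(3^jh)^s2^{-jd}3^{-2jp}+c_knh^s\mu^{(k)}(\mathbb R^d).$$
For large $n_k$ the second term is smaller than the first.

Put $\hat g_k(x)=\sum_iw_ig_k(X_i)$. By (3.2),
$$\mathbf E\{\mathbf 1_F\,\hat g_k(x)^2\}\le c\eta\,3^{-2jp}=c\eta\,g_k(x)^2.$$
Integrate with respect to $\mu^{(k)}$ and apply Markov's inequality. If $\eta$ is small enough, then with probability at least $1/2$ the event $F$ holds and $\int\hat g_k^2\,d\mu^{(k)}\le\frac14\int g_k^2\,d\mu^{(k)}$. In this case
$$\int|\hat g_k-g_k|^2d\mu^{(k)}\ge\frac14\int g_k^2\,d\mu^{(k)}=c\eta\,h^{2p}\sum_{j\in J_k}(3^jh)^{s-d-2p}\ge c\eta\,k\,h^{2p}.$$

Finally, let the signs $\tau_k$ be random, fair, and independent of each other and of the design points. On $F$ and on the support of $\mu^{(k)}$, the error $m_{n,h}-m$ is $\gamma\tau_k(\hat g_k-g_k)$ plus a term which does not involve $\tau_k$. So the $L_2$ error at sample size $n_k$ is at least $c\gamma^2\eta k\,h^{2p}$ with probability at least $1/4$. By Fatou's lemma for upper limits, there is a fixed sequence of signs for which the upper limit of these probabilities, as $k\to\infty$, is at least $1/4$. For this distribution the rate fails. $\Box$

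## Appendix

### A. Some auxiliary results

**LEMMA A.1** (Besicovitch; see Mattila (1995), Th. 2.7). *Suppose each point of a bounded set in $\mathbb R^d$ is the center of a ball from a given family of closed balls. Then a countable subfamily covers the set and has overlap bounded by a constant depending only on $d$.*

**LEMMA A.2** (Stone's cone argument; see Devroye *et al.* (1996), Lemma 11.1). *There is $\gamma_d$ such that for all probability measures $\mu$ on $\mathbb R^d$, all $z\in\mathbb R^d$ and all $u>0$,*
$$\mu\{x:\ \mu(B(x,\|x-z\|))\le u\}\le\gamma_du.$$

The next statement follows from the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor (1993)) and the Borel–Cantelli lemma.

**LEMMA A.3.** *Let $\mathcal C$ be a suitably measurable class of sets of finite VC dimension. There is $c$, depending only on this dimension, such that almost surely, for all large $n$,*
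$$\mu(F)\le2\mu_n(F)+c\,\frac{\log n}n\qquad(F\in\mathcal C).$$

**LEMMA A.4** (Efron–Stein inequality; see Steele (1986)). *Let $V$ be a square integrable function of independent random variables. Let $V^{(l)}$ result from replacing the $l$-th of them by an independent copy. Then*
$$\mathbf{Var}\,V\le\frac12\sum_l\mathbf E(V-V^{(l)})^2.$$
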